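# Optimal Communication for Distributed Hessian-Free Empirical Risk Minimization via Averaged Chebyshev Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds $K$ machines, each holding $n$ samples, need to minimize a regularized self-concordant empirical risk to its statistical accuracy $N^{-\gamma}$, where $N=Kn$. The DANCE method of Jahani et al. uses $\tilde O(N^{\gamma/2})$ rounds, and accelerated variance-reduced methods use $1+\sqrt{N^\gamma/n}$ rounds times logarithmic factors. Under a mild condition on the logarithm of the dimension, we give a Hessian-free method that uses

$$O\Big(1+\sqrt{\frac{N^\gamma}{n\min\{n,\log K\}}}\Big)$$

rounds. It removes the logarithmic factors and gains a further factor $\sqrt{\log K}$ when $n\ge\log K$. For $\gamma=1/2$ and $K\le n\log^2 n$, constantly many rounds and passes over the data suffice. We also prove a lower bound that matches up to a constant factor, for a class of algorithms that allows unlimited local computation.

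## 1 Introduction

Statistical learning seeks a minimizer of an expected loss $L(w)=\mathbb E_z f(w,z)$ over $w\in\mathbb R^d$. Given independent samples $z_1,\dots,z_N$, one works instead with the empirical losses

$$L_m(w)=\frac1m\sum_{i=1}^m f_i(w),\qquad f_i(w)=f(w,z_i),\qquad m\le N.$$

The empirical risk minimization (ERM) problem for $L_N$ only needs to be solved to the statistical accuracy $V_N\asymp N^{-\gamma}$, where $\gamma\in[1/2,1]$. Regularizing at that level gives a condition number $\kappa\asymp N^\gamma$. When the data lie on $K$ machines with $n=N/K$ samples each, the main cost is the number of communication rounds.

Among first-order methods, DASVRG (Lee et al., 2015) reaches accuracy $\epsilon$ in $O((1+\sqrt{\kappa/n})\log(2+\kappa/n)\log(1/\epsilon))$ rounds, without assuming self-concordance. Lee et al. also obtain constantly many rounds when $\kappa\le n^{1-a}$ for a fixed $a>0$, and a lower bound that matches DASVRG up to logarithms. Cen et al. (2019) obtain $O((1+\sqrt{\kappa/n})\log(1/\epsilon))$ rounds when local and global Hessians differ by a fraction of the strong convexity parameter. In a related model with interpolation, Novoselov et al. (2026) determine the minimax error for quadratics up to a factor $\log^2K$.

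Second-order methods usually precondition with the data of one machine (Zhang and Xiao, 2015; Hendrikx et al., 2020). Adaptive sample size methods (Mokhtari and Ribeiro, 2016) start each problem from the solution of a smaller one. DANCE (Jahani et al., 2020) combines the two ideas. Table 1 compares the resulting bounds.

**Table 1.** Rounds to reach statistical accuracy for $\gamma=1/2$ and $n\ge\lceil\ln K\rceil^3$. Each bound holds under the assumptions of its paper.

| Method | Rounds |
|---|---|
| DANCE | $\tilde O(N^{1/4}\log^3N)$ |
| DiSCO (Zhang and Xiao) | $\tilde O((dK)^{1/4})$ |
| Sokolov et al. (2026) | $\tilde O(\max\{N^{1/7},K^{1/4}\})$ |
| SPAG (Hendrikx et al.), least squares | $O((1+(K/n)^{1/4}\sqrt{\log d})\log N)$ |
| DASVRG | $O((1+(K/n)^{1/4})\log(2+K/n)\log N)$ |
| **This paper, upper and lower bounds** | $\Theta(1+(K/n)^{1/4}/\sqrt{\log K})$ |

In this paper we find the exact order of the number of rounds. The gain is polynomial over DANCE and logarithmic over DASVRG. Each machine forms an unbiased estimate of a polynomial approximation to the inverse Hessian. One such estimate may be far too noisy to use, but their average preconditions as well as $n\log K$ samples would.

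The construction draws on several known ideas.

- Products of sample Hessians give unbiased estimates of polynomials in the Hessian (Agarwal et al., 2017).
- Local Newton directions are averaged by Dereziński and Mahoney (2019) and Bullins et al. (2021).
- Novoselov et al. (2026) accelerate across rounds on the surrogate Hessian $I-(I-A)^b$. We also accelerate on it within each machine.
- Trading variance for resolution with a Chebyshev polynomial of logarithmic degree comes from support size estimation (Wu and Yang, 2019).

The new ingredients are the resulting preconditioner, its concentration in relative spectral norm, and a hard instance built from a chain of hypercubes.

Section 2 states the assumptions and Section 3 describes the method. Section 4 gives the complexity bounds and Section 5 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

There are $K\ge2$ machines, and the first holds $z_1,\dots,z_n$. In one *round*, a master broadcasts $O(1)$ vectors and receives $O(1)$ sums of locally computed vectors. Following Jahani et al., fix $c,v>0$ and put

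$$V_m=vm^{-\gamma},\qquad R_m(w)=L_m(w)+\frac{cV_m}{2}\|w\|^2 .$$

Let $w_N^*$ minimize $R_N$. A point $w$ is *$\epsilon$-suboptimal* if $R_N(w)-R_N(w_N^*)\le\epsilon$. Our goal is a $V_N$-suboptimal point.

**Definition 1.** A convex $C^3$ function $F$ is *$\rho$-self-concordant* if $|F'''(w)[u,u,u]|\le\rho\,(u^T\nabla^2F(w)u)^{3/2}$ for all $w,u$. It is *standard* self-concordant if $\rho=2$.

**Assumption 1.** Each $f(\cdot,z)$ is convex and $C^3$, with $M$-Lipschitz gradient.

**Assumption 2.** The risk $R_N$ is standard self-concordant.

**Assumption 3.** The loss $L$ has a minimizer $w^*$, and $B_0^2\ge\|w^*\|^2+7/c$. For each $m\le N$, with probability at least $1-\delta$,

$$\sup_{\|w\|\le B_0}|L(w)-L_m(w)|\le V_m. \tag{1}$$

Jahani et al. state self-concordance for each loss, and their proof applies results for standard self-concordant functions to the risks. Averaging does not preserve the parameter $\rho$, so these conditions differ. Assumption 2 is the one their proof uses, and Theorem 3 treats the other. They also require (1) on all of $\mathbb R^d$, which excludes least squares with random design. Proposition 1 treats that stronger hypothesis.

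We write $\|u\|_G^2=u^TGu$ and

$$\lambda=cV_N,\qquad \kappa=M/\lambda,\qquad h=\min\{n,\lceil\ln K\rceil\},\qquad \Lambda=\ln(edN/\delta).$$

Enlarging $M$ if necessary, we assume $\lambda\le M$. In Theorems 1–3, $\lambda$ is otherwise arbitrary. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences.

## 3 Distributed Averaged Chebyshev Newton Method

Fix $J$ disjoint *chunks* of $s\ge6$ sample indices, each on a single machine. The case to keep in mind is $J=K$ and $s\approx n$. The warm start $w_0$ may depend only on a fixed set of at most $\sqrt J$ samples outside the chunks. Set

$$\ell=2+\lfloor\min\{s/2,(\ln J)/60\}\rfloor .$$

Let $b$ be the largest power of two with $b(\ell+1)\le s$, and define

$$\mu=\frac{3M}{b\ell^2},\qquad\text{so that}\qquad\frac{3M}{s\ell}\le\mu\le\frac{9M}{s\ell}. \tag{2}$$

For a shift $\xi\in(0,2M]$, let $A_i=(\nabla^2f_i(w_0)+\xi I)/(3M)$. Then $0\preceq A_i\preceq I$. For a block of $b$ samples, numbered $1,\dots,b$, put $\Pi_{i,j}=(I-A_{j-1})\cdots(I-A_{i+1})$, with $\Pi_{i,i+1}=I$, and

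$$Q=\Pi_{0,b+1},\qquad S=\sum_{j=1}^b\Pi_{0,j},\qquad U=\sum_{1\le i<j\le b}\Pi_{i,j}.$$

With $T_\ell$ the Chebyshev polynomial of degree $\ell$, define the polynomials

$$\Phi(x)=\frac{1-T_\ell(x)}{\ell^2(1-x)},\qquad p(x)=\frac{1-\Phi(x)}{1-x}=\sum_{j=0}^{\ell-2}p_jx^j .$$

Each chunk contains $\ell+1$ disjoint blocks, indicated by superscripts. It defines

$$\hat P=\frac1bU^{(\ell+1)}+\frac1bS^{(\ell)}\Big(\sum_{j=0}^{\ell-2}p_jQ^{(1)}\cdots Q^{(j)}\Big)(S^{(\ell-1)})^T. \tag{3}$$

The preconditioner $P_\xi$ is the average of $(\hat P+\hat P^T)/(6M)$ over the $J$ chunks. The next lemma shows that it inverts the Hessian down to the scale $\mu$.

**Lemma 1.** *Suppose Assumption 1 holds and $J\ge C\Lambda^8$. Fix $\xi\in(0,2M]$, and let $H=\nabla^2L_N(w_0)+\xi I$ and $G=H+\mu I$. With probability at least $1-\delta$,*

$$\tfrac1{80}G^{-1}\preceq P_\xi\preceq6G^{-1}, \tag{4}$$

$$\|(I-P_\xi H)u\|_G\le CJ^{-1/32}\|u\|_G+7\sqrt\mu\,\|u\|\quad\text{for all }u. \tag{5}$$

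The method has three stages. The first takes Newton-like steps on a proximal problem, and the second takes one such step on $R_N$. Together they bring the error to the scale $\mu$. The third is Nesterov's accelerated gradient method with restarts, in the geometry of $P_\lambda$.

**Algorithm 1.** *Input:* $w_0$ and positive numbers $\eta,B,\epsilon$.

1. Set $\nu=\mu/\eta^2$ and $x=w_0$. Repeat $\lceil\ln(4M/\mu)/\ln(1/\eta)\rceil$ times:
$$x\leftarrow x-P_{\lambda+\nu}\big(\nabla R_N(x)+\nu(x-w_0)\big).$$
2. Set $x\leftarrow x-P_\lambda\nabla R_N(x)$.
3. Repeat $\lceil C\ln(2+\lambda B^2/\epsilon)\rceil$ times, and then return $x$:
$$x\leftarrow\mathrm{AGD}\Big(R_N,\,P_\lambda,\,24,\,\frac{\lambda}{320(\lambda+\mu)},\,x\Big).$$

**Algorithm 2:** $\mathrm{AGD}(F,P,\beta,\sigma,x_0)$.

1. Set $u_0=x_0$.
2. For $k=0,\dots,\lceil4\sqrt{\beta/\sigma}\rceil-1$, set $\tau_k=2/(k+2)$ and
$$y_k=(1-\tau_k)x_k+\tau_ku_k,\quad x_{k+1}=y_k-\frac{P\nabla F(y_k)}{\beta},\quad u_{k+1}=u_k-\frac{P\nabla F(y_k)}{\beta\tau_k}.$$
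3. Return the last $x_{k+1}$.

**Distributed Implementation.** No matrix is ever formed. For example, $Uu=\sum_{j\le b}x_j$, where $x_1=0$ and $x_{j+1}=(I-A_j)x_j+u$. Together with Horner's rule, this applies $\hat P$ or $\hat P^T$ to a vector using $O(s)$ single-sample Hessian-vector products. Each iteration therefore takes two rounds, one for the gradient and one for the preconditioner, and $O(1)$ passes over the local data. Samples never leave their machines.

## 4 Complexity Analysis

We first bound the number of rounds from a warm start.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $J\ge C\Lambda^8$. Fix $B,\eta>0$ with*

$$\max\{J^{-1/16},\ \mu/M,\ \mu B^2\}\le\eta^2\le1/C .$$

*The following holds outside an event of probability at most $2\delta$. If $w_0$ is $\eta^2$-suboptimal and $\|w_0-w_N^*\|\le B$, then Algorithm 1 returns an $\epsilon$-suboptimal point. The number of rounds is at most*

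$$C\left(\frac{\ln s}{\ln(1/\eta)}+\sqrt{1+\frac{\kappa}{s\min\{s,\ln J\}}}\;\ln\Big(2+\frac{\lambda B^2}{\epsilon}\Big)\right). \tag{6}$$

At $\epsilon=V_N$ the last logarithm is a constant, and one machine can compute the warm start alone. This gives our main bound.

**Corollary 1.** *Suppose Assumptions 1–3 hold. There is a constant $C'$, depending only on $M,B_0,c,v,\gamma$, with the following property. If $\max\{K,N^{1-\gamma}\}\ge C'\Lambda^8$, then with probability at least $1-4\delta$ a $V_N$-suboptimal point is found in*

$$\mathcal T\le C'\Big(1+\sqrt{\frac{N^\gamma}{nh}}\Big) \tag{7}$$

*rounds. No warm start needs to be supplied.*

**Corollary 2.** *In Corollary 1, each machine performs $O(n\mathcal T)$ single-sample gradient evaluations, Hessian-vector products and vector operations. For linear models the total complexity is $O(Nd\,\mathcal T)$. If $\gamma=1/2$ and $K\le n\ln^2n$, then $\mathcal T=O(1)$ and the total is $O(Nd)$.*

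For comparison, the analysis of DANCE gives $\tilde O(N^{\gamma/2})$ rounds, and hence $\tilde O(N^{1+\gamma/2})$ single-sample Hessian-vector products.

Our lower bound uses a version of the model of Arjevani and Shamir (2015).

**Definition 2.** Let the losses be quadratic and set $\mathcal W_0=\{0\}$. For machine $k$, let $\mathcal W_{r+1,k}$ be the smallest subspace that

- contains $\mathcal W_r$ and the vectors $\nabla f_i(0)$ of its samples, and
- is invariant under the matrices $\nabla^2f_i$ of its samples and under all diagonal matrices.

Put $\mathcal W_{r+1}=\sum_k\mathcal W_{r+1,k}$. A *span algorithm* is one whose output after $r$ rounds lies in $\mathcal W_{r+1}$.

This allows randomization, exact local linear solves, unlimited local computation and any number of transmitted vectors. It covers Algorithm 1 and methods such as DiSCO and DANCE that precondition on one machine. It does not allow samples to be moved.

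**Theorem 2.** *Let $K\ge C$, $\kappa\ge Cnh$ and $B>0$, and let $\mathcal T\ge0$ be an integer. There is a distribution over convex quadratic losses with $M$-Lipschitz gradients, in a dimension with $\ln d\le C(h^2+\ln(\kappa+\mathcal T))$, such that the following holds with probability at least $1-1/K$. We have $\|w_N^*\|\le B$, and the output $w$ of every $\mathcal T$-round span algorithm satisfies*

$$R_N(w)-R_N(w_N^*)\ge\frac{\lambda B^2}{C}\exp\Big(-C\,\mathcal T\sqrt{\frac{nh}{\kappa}}\Big). \tag{8}$$

*If $n\ge h^3$, the distribution also satisfies Assumption 3 with $\gamma=1/2$, $B_0^2=B^2+7/c$ and $v=CMB_0^2\sqrt{\ln(e/\delta)}$.*

Thus $\Omega(\sqrt{\kappa/(nh)}\,\ln(\lambda B^2/\epsilon))$ rounds are necessary when $\epsilon\le\lambda B^2/C$. This matches the second term of (6) with $s=n$ and $J=K$. Taking $cB^2$ to be a large constant shows that (7) is optimal among span algorithms for $\gamma=1/2$ and $n\ge h^3$.

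We finish with the two alternative hypotheses mentioned in Section 2. If each loss is $\rho$-self-concordant, then

$$\nabla^2f(w,z)\preceq e^{\alpha\|w-w'\|}\nabla^2f(w',z)\quad\text{for all }w,w',z, \tag{9}$$

with $\alpha=\rho\sqrt M$. The logistic loss with features of norm at most $\alpha$ also satisfies (9).

**Theorem 3.** *Suppose Assumption 1 and (9) hold, and $J\ge C\Lambda^8$. The following holds outside an event of probability at most $(2+\log_2\kappa)\delta$. If $\|w_N^*\|\le B$, an $\epsilon$-suboptimal point can be found from $w_0=0$ in*

$$C_{\alpha B}\left(\ln\kappa+\sqrt{1+\frac{\kappa}{s\min\{s,\ln J\}}}\;\ln\Big(2+\frac{\lambda B^2}{\epsilon}\Big)\right)$$

*rounds, where $C_{\alpha B}$ depends only on $\alpha B$.*

The instance of Theorem 2 does not satisfy (1) on the whole space. Under that hypothesis the problem is much easier.

**Proposition 1.** *Suppose $L_n$ and $L_N$ are standard self-concordant, $V_n\le1/C$, and $\sup_{\mathbb R^d}|L-L_m|\le V_m$ for $m\in\{n,N\}$. Then a $V_N$-suboptimal point can be found in $\lceil2\ln V_N/\ln V_n\rceil$ rounds, using exact local solves. For fixed $v$ and large $n$, this is $O(\log N/\log n)$.*

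## 5 Conclusion

Averaging local Chebyshev estimates of the inverse Hessian makes $n$ samples per machine act like $n\min\{n,\log K\}$ samples, and span algorithms cannot do better. We have not optimized the constants, and the $\sqrt{\log K}$ gain is asymptotic. We leave open whether this gain is possible for general smooth convex losses, and whether Theorem 2 extends to all protocols that send $O(d)$ numbers per machine and round.

## A Technical Proofs

We begin with two cited results and two lemmas. Auxiliary notation is local to each proof, and $\asymp$ hides absolute constants.

**Matrix Freedman inequality** (Tropp, 2011, Corollary 1.3). Let $Y_j$ be $d\times d$ martingale differences with $\|Y_j\|\le y$. Consider the event that, for some $k$, we have $\|\sum_{j\le k}Y_j\|\ge\tau$ while both $\|\sum_{j\le k}\mathbb E_{j-1}Y_jY_j^T\|$ and $\|\sum_{j\le k}\mathbb E_{j-1}Y_j^TY_j\|$ are at most $\sigma^2$. Its probability is at most

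$$2d\exp\Big(-\frac{\tau^2/2}{\sigma^2+y\tau/3}\Big). \tag{10}$$

**Self-concordance** (Nesterov, 2004, Theorems 4.1.6 and 4.1.7). Let $F$ be standard self-concordant and strongly convex, with minimizer $x^*$. If $r=\|w'-w\|_{\nabla^2F(w)}<1$, then

$$(1-r)^2\nabla^2F(w)\preceq\nabla^2F(w')\preceq(1-r)^{-2}\nabla^2F(w). \tag{11}$$

Also $F(w)-F(x^*)\ge t-\ln(1+t)$, where $t=\|w-x^*\|_{\nabla^2F(x^*)}$. If the left side is at most $\eta^2\le1/36$, then $t\le2\eta$. So (11) gives

$$F(w)-F(x^*)\le\eta^2\le\tfrac1{36}\quad\Longrightarrow\quad\|w-x^*\|_{\nabla^2F(w)}\le3\eta. \tag{12}$$

The first lemma is the usual analysis of acceleration, restricted to a ball.

**Lemma 2.** *Let $F$ be convex with minimizer $x^*$, and let $P\succ0$. Suppose $\sigma P^{-1}\preceq\nabla^2F\preceq\beta P^{-1}$ on the ball $\|w-x^*\|_{P^{-1}}\le\varrho$, and that $x_0$ lies in this ball. Then the output $x$ of Algorithm 2 satisfies $F(x)-F(x^*)\le\sigma\varrho^2/8$ and $\|x-x^*\|_{P^{-1}}\le\varrho/2$.*

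*Proof.* Change variables so that $P=I$, $x^*=0$ and $F(0)=0$. Suppose $x_k$ and $u_k$ lie in the ball, so that $y_k$ does too. The gradient $g=\nabla F(y_k)$ equals $\bar Hy_k$ for some $0\preceq\bar H\preceq\beta I$. Hence $x_{k+1}$ lies in the ball. Smoothness and convexity give

$$F(x_{k+1})\le(1-\tau_k)F(x_k)+\tau_k\langle g,u_k\rangle-\frac{\|g\|^2}{2\beta}=(1-\tau_k)F(x_k)+\frac{\beta\tau_k^2}{2}\big(\|u_k\|^2-\|u_{k+1}\|^2\big).$$

Since $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$, telescoping yields

$$F(x_{k+1})/\tau_k^2+\tfrac\beta2\|u_{k+1}\|^2\le\tfrac\beta2\varrho^2 .$$

So $u_{k+1}$ lies in the ball, which closes the induction. It follows that $F(x_k)\le2\beta\varrho^2/(k+1)^2$, which is at most $\sigma\varrho^2/8$ at the last step. Strong convexity gives the distance bound. ∎

**Lemma 3.** *Let $A_1,\dots,A_t$ be independent, with $0\preceq A_j\preceq I$ and common mean $A$. Put $X_j=(I-A_j)\cdots(I-A_1)$, $X_0=I$ and $S_t=\sum_{j=0}^{t-1}X_j$. For $u\ge4$, with probability at least $1-4de^{-u/6}$,*

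$$\|(A+I/t)^{1/2}S_t\|\le2u\sqrt t .$$

*Proof.* Each $X_j$ is a contraction. Let $Z_j=X_{j-1}^TA_jX_{j-1}$. Since $2A_j-A_j^2\succeq A_j$, we have $0\preceq Z_j\preceq X_{j-1}^TX_{j-1}-X_j^TX_j$. Hence $\sum_jZ_j\preceq I$.

Put $W_k=\sum_{j\le k}\mathbb E_{j-1}Z_j=\sum_{j\le k}X_{j-1}^TAX_{j-1}$. The martingale $W_k-\sum_{j\le k}Z_j$ has increments of norm at most 1 and predictable variation $\preceq W_k$. At the first $k$ with $\|W_k\|>u$, its norm is at least $u-1$, while $\|W_k\|\le u+1$. By (10),

$$\Pr(\|W_t\|>u)\le2de^{-u/6}.$$

Now let $D=(A+I/t)^{1/2}$. From $\sum_jA_jX_{j-1}=I-X_t$ we obtain

$$DS_t=D^{-1}(I-X_t+S_t/t)+\sum_{j=1}^tY_j,\qquad Y_j=D^{-1}(A-A_j)X_{j-1}.$$

The first term has norm at most $3\sqrt t$. The $Y_j$ are martingale differences of norm at most $\sqrt t$. Since $\mathbb E(A-A_j)^2\preceq A$,

$$\sum_j\mathbb E_{j-1}Y_jY_j^T\preceq tI,\qquad\sum_j\mathbb E_{j-1}Y_j^TY_j\preceq tW_t .$$

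Apply (10) with $\tau=u\sqrt t$ and $\sigma^2=ut$. The event that $\|W_t\|\le u$ and $\|\sum_jY_j\|\ge u\sqrt t$ has probability at most $2de^{-3u/8}$. Since $3+u\le2u$, the lemma follows. ∎

### A.1 Proof of Lemma 1

By scaling, assume $3M=1$, so that $\mu=1/(b\ell^2)$. Condition on the samples that determine $w_0$. The remaining $A_i$ are i.i.d., with some mean $A$. Put $D=(A+\mu I)^{1/2}$ and $P=P_\xi$.

**Step 1: the mean.** For $a\in[0,1]$, let $x=(1-a)^b$ and $\phi=b^{-1}\sum_{j=0}^{b-1}(1-a)^j$. Then $0<\phi\le1$ and $1-x=ab\phi$. By independence, $\mathbb E\hat P=q(A)$ for the polynomial

$$q(a)=\frac{1-\phi}{a}+b\phi^2p(x).$$

Its residual is $r(a):=1-aq(a)=\phi\,\Phi(x)$.

The polynomial $\Phi$ is the normalized Fejér kernel. With $x=\cos2t$ and $t\in[0,\pi/4]$,

$$\Phi(x)=\frac{\sin^2\ell t}{\ell^2\sin^2t}=\sum_{|k|<\ell}\frac{\ell-|k|}{\ell^2}T_{|k|}(x). \tag{13}$$

We use the identity $\ell^2\csc^2\ell t=\sum_{k=0}^{\ell-1}\csc^2(t+k\pi/\ell)$. One of the angles with $k\ge1$ is within $\pi/\ell$ of $\pi$. Keeping this term and the term $k=0$ gives

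$$1/\Phi(x)\ge1+\ell^2\pi^{-2}\sin^2t\ge1+\ell^2(1-x)/20 .$$

Therefore

$$0\le r(a)\le\frac{\phi}{1+a\phi/(20\mu)}\le\frac{20\mu}{a+20\mu},\qquad q(a)\ge\frac1{a+20\mu}.$$

The sum in (13) is a convex combination, and $1-T_k(x)\le k^2(1-x)$. So $p(x)\le(\ell-1)^2$, and $q(a)\le b/2+b(\ell-1)^2\le1/\mu$. Also $q(a)\le1/a$ because $r(a)\ge0$. Hence

$$\tfrac1{20}I\preceq Dq(A)D\preceq2I,\qquad\|Dr(A)\|^2\le20\mu. \tag{14}$$

The absolute values of the coefficients of $T_k$ sum to at most $3^k$. Writing $\Phi=\sum_j\Phi_jx^j$, we have $p=\sum_j\Phi_j(1-x^j)/(1-x)$. Thus $\sum_j|p_j|\le\ell3^\ell\le6^\ell$.

**Step 2: one chunk.** Each pair $1\le i<j\le b$ is separated by the midpoint of exactly one dyadic interval $(m-t,m+t]$ containing both indices. The pairs belonging to this interval contribute to $U$ the matrix

$$\Big(\sum_{j=m+1}^{m+t}\Pi_{m,j}\Big)\Big(\sum_{i=m-t+1}^{m}\Pi_{i,m+1}\Big).$$

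The first factor and the transpose of the second are each distributed as $S_t$ in Lemma 3. There are $b/(2t)$ intervals for each $t=1,2,4,\dots,b/2$.

Apply Lemma 3 to these $2(b-1)$ factors and to $S^{(\ell)}$ and $S^{(\ell-1)}$, using $\mu\le1/t$. The matrices $Q^{(j)}$ are contractions. Outside an event of probability $8bde^{-u/6}$, we obtain

$$\|D\hat PD\|\le\Gamma:=u^2(2\log_2b+4\cdot6^\ell).$$

Choose $u=C\Lambda$ so that this probability is at most $\delta/(3N^2)$. Then $\Gamma\le C6^\ell\Lambda^3$. We also have the deterministic bound $\|D\hat PD\|\le3b\,6^\ell$.

**Step 3: averaging.** In each chunk, replace the symmetric part of $D\hat PD$ by zero whenever its norm exceeds $\Gamma$. This changes its mean by at most $6^\ell/N$ in norm. With probability at least $1-\delta/3$, no chunk is affected.

Apply (10) to the $J$ independent truncated matrices, after centering. With probability at least $1-2\delta/3$, the matrix $E_1=D(P-q(A))D$ satisfies

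$$\|E_1\|\le C\Gamma\sqrt{\Lambda/J}+6^\ell/N\le CJ^{-1/32}.$$

Here we used $6^\ell\le36J^{1/32}$ and $\Lambda^{7/2}\le J^{7/16}$.

Next consider $E_2=D^{-1}(H-A)D^{-1}=N^{-1}\sum_iD^{-1}(A_i-A)D^{-1}$. By (2), $N\mu\ge J/\ell$, so each of the $N$ terms has norm at most $\ell/J$. The samples determining $w_0$ therefore contribute at most $\ell/\sqrt J$. For the other samples, $\mathbb E(D^{-1}A_iD^{-1})^2\preceq I/\mu$, so their total variance is at most $\ell/J$. By (10), with probability at least $1-\delta/3$,

$$\|E_2\|\le\ell/\sqrt J+C\sqrt{\ell\Lambda/J}\le CJ^{-1/32}.$$

**Step 4: conclusion.** Let $\theta=CJ^{-1/32}\le1/40$ bound both errors. By (14), $I/40\preceq DPD\preceq3I$. Also $G=D(I+E_2)D$, so $D^2/2\preceq G\preceq2D^2$. This proves (4). Finally,

$$D(I-PH)=Dr(A)-\big(E_1D^{-1}AD^{-1}+DPD\,E_2\big)D .$$

Thus $\|D(I-PH)y\|\le\sqrt{20\mu}\,\|y\|+4\theta\|Dy\|$ for all $y$, which gives (5). ∎

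### A.2 Proof of Theorem 1

The hypothesis on $\eta$ gives $\mu\le\nu\le M$. For $t\in\{0,\nu\}$, let $F_t=R_N+\frac t2\|\cdot-w_0\|^2$, with minimizer $x_t^*$. In this proof, $H_t,G_t,P_t$ denote the matrices of Lemma 1 for the shift $\lambda+t$. We work on the event that the lemma holds for both shifts.

Each $F_t$ is standard self-concordant, and $F_t(w_0)-\min F_t\le\eta^2$. By (12), $\|w_0-x_t^*\|_{H_t}\le3\eta$. The inequality $F_\nu(x_\nu^*)\le F_\nu(x_0^*)$ gives $\|x_\nu^*-w_0\|\le B$.

Let $\mathcal E=\{w:\|w-w_0\|_{H_0}\le8\eta\}$. For $x\in\mathcal E$, write $\nabla F_t(x)=\bar H(x-x_t^*)$, where $\bar H$ is the average Hessian along the segment. By (11), $-C\eta H_0\preceq\bar H-H_t\preceq C\eta H_0$. By (4), (5) and $J^{-1/32}\le\eta$, the point $x^+=x-P_t\nabla F_t(x)$ satisfies

$$\|x^+-x_t^*\|_{G_t}\le C\eta\|x-x_t^*\|_{G_t}+7\sqrt\mu\,\|x-x_t^*\|. \tag{15}$$

**Stage 1.** We have $G_\nu\succeq\nu I$ and $\sqrt{\mu/\nu}=\eta$. So for $t=\nu$, (15) is a contraction with factor $C\eta\le\sqrt\eta$. Since $G_\nu\preceq2H_\nu$, the initial distance is at most $5\eta$. By induction, all iterates stay in $\mathcal E$.

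Since $G_\nu\preceq4MI$, the initial distance is also at most $2\sqrt M B$. After the prescribed number of steps,

$$\|x-x_\nu^*\|_{G_\nu}\le\sqrt\mu\,B .$$

**Stage 2.** We have $\|x_\nu^*-x_0^*\|\le2B$, and hence $\|x-x_0^*\|\le3B$. By (11),

$$\tfrac14\|x_\nu^*-x_0^*\|_{H_0}^2\le\langle\nabla R_N(x_\nu^*),x_\nu^*-x_0^*\rangle=\nu\langle w_0-x_\nu^*,x_\nu^*-x_0^*\rangle\le2\nu B^2 .$$

Thus $\|x-x_0^*\|_{G_0}\le C\sqrt\nu B$. Since $\eta\sqrt\nu=\sqrt\mu$, inequality (15) with $t=0$ gives $\|x^+-x_0^*\|_{G_0}\le C\sqrt\mu B$.

**Stage 3.** By (4), $\|x^+-x_0^*\|_{P_0^{-1}}\le\varrho:=C\sqrt\mu B\le C\eta$. The ball of this radius about $x_0^*$ lies in $\{w:\|w-w_0\|_{H_0}\le1/2\}$. On that set, (11) and (4) give

$$\frac{\lambda}{320(\lambda+\mu)}P_0^{-1}\preceq\tfrac14H_0\preceq\nabla^2R_N\preceq4H_0\preceq24P_0^{-1}.$$

So Lemma 2 applies, with $\sigma\varrho^2\le C\lambda B^2$. After $j$ calls the suboptimality is at most $C\lambda B^24^{-j}$, and after the last call it is at most $\epsilon$.

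Each call takes $O(\sqrt{1+\mu/\lambda})$ rounds. Stage 1 takes $O(1+\ln s/\ln(1/\eta))$ rounds, because $M/\mu\le s^2$. With (2), this gives (6). ∎

### A.3 Proof of Corollaries 1 and 2

Implied constants in this proof may depend on $M,B_0,c,v,\gamma$.

Suppose (1) holds for $m$, and consider the convex set $\{w:R_m(w)\le R_m(w^*)+V_m\}$. Any of its points with $\|w\|\le B_0$ satisfies

$$L(w)-L(w^*)+\tfrac{cV_m}2\|w\|^2\le\big(3+\tfrac c2\|w^*\|^2\big)V_m, \tag{16}$$

and so $\|w\|^2\le\|w^*\|^2+6/c<B_0^2$. The set contains $w^*$ and misses the sphere of radius $B_0$, so it lies inside the ball. In particular, every point within $V_m$ of the minimum value of $R_m$ lies in the ball and satisfies (16).

Let $n_0$ be a large constant. If $n<n_0$, make $O(1)$ calls to Algorithm 2 from the origin, with $P=I$, $\beta=2M$ and $\sigma=\lambda$. By Lemma 2 this succeeds in $O(N^{\gamma/2})$ rounds, which is within (7).

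If $n\ge n_0$, set

$$s=\min\{\lfloor n/2\rfloor,\lceil N^\gamma\rceil\},\qquad J=K\lfloor n/(2s)\rfloor,\qquad y=\min\{s,J\},\qquad m_0=\lfloor\sqrt y\rfloor .$$

Take the chunks from the second half of each machine's data. Then $J\ge\max\{K,N^{1-\gamma}/8\}$. So $J\ge C\Lambda^8$, and $y$ exceeds any prescribed constant once $n_0$ and $C'$ are large.

Machine 1 computes a point $w_0$ with $R_{m_0}(w_0)-\min R_{m_0}\le V_{m_0}$, by $O(1)$ calls to Algorithm 2 from the origin with $P=I$. This uses $O(m_0^{1+\gamma/2})=O(n)$ sample gradients and no communication. If (1) holds for $m_0$ and $N$, then (16) gives

$$\|w_0-w_N^*\|\le B:=2B_0,\qquad R_N(w_0)-R_N(w_N^*)\le\big(5+\tfrac c2B_0^2\big)V_{m_0}=O(y^{-1/4}).$$

Theorem 1 therefore applies with $\eta=y^{-1/64}$ and $\epsilon=V_N$. The total failure probability is at most $4\delta$, and $\lambda B^2/\epsilon=cB^2$.

The second term of (6) is $O(1)$ if $s=\lceil N^\gamma\rceil$. Otherwise $s\ge n/3$ and $J\ge K$, so this term is within (7).

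The first term is $O(1+\ln s/\ln J)$. For $\gamma<1$ this is $O(1)$. For $\gamma=1$ we have $\ln s\le\Lambda\le K^{1/8}=O(\sqrt{K/h})$, which is again within (7). This proves Corollary 1.

Each iteration uses $O(n)$ single-sample operations per machine. For $\gamma=1/2$, the bound (7) is $O(1+(K/n)^{1/4}/\sqrt h)$, which is $O(1)$ when $K\le n\ln^2n$. This proves Corollary 2. ∎

### A.4 Proof of Theorem 2

The proof follows the chain method of Nesterov (2004) and Arjevani and Shamir (2015). Informative samples are made rare, as in Woodworth et al. (2021) and Novoselov et al. (2026). Here each link of the chain is a hypercube that no single machine can cross.

**The instance.** Put

$$t=6h,\qquad q=4t^2,\qquad g=\frac{Mh}{4nq}=\frac{M}{576nh},\qquad\omega_0=\sqrt{\lambda/g},\qquad T=\mathcal T+1+\lceil1/\omega_0\rceil .$$

The hypothesis on $\kappa$ ensures $\lambda\le g/100$.

Let $E$ be the space of real functions on $\{\pm1\}^q$, with the inner product of the uniform probability measure. Its coordinate vectors are the normalized point masses. For $z=1,\dots,q$, let $\Delta_z=(I-\mathrm{flip}_z)/2$, where $\mathrm{flip}_z$ changes the sign of the $z$-th argument. Set $\Delta_0=0$. These operators are orthogonal projections and annihilate the constant function $\mathbf 1$. The Fourier–Walsh expansion shows that $\sum_z\Delta_z\succeq I$ on $\mathbf 1^\perp$.

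Define the caps $\mathcal C_\pm=\{x:\pm\sum_ix_i>t\}$. The Paley–Zygmund inequality for $(\sum_ix_i)^2$ shows that each has measure at least $3/32$. Let $\psi_\pm$ be their indicators, scaled so that $\langle\psi_\pm,\mathbf 1\rangle=1$. Then $\|\psi_\pm\|^2\le11$.

A sample $z$ takes each value in $\{1,\dots,q\}$ with probability $h/(nq)$, and equals $0$ otherwise. For $w=(w_1,\dots,w_T)\in E^T$, set

$$f(w,z)=\frac M4\sum_{j=1}^T\|\Delta_zw_j\|^2+\frac g2\sum_{j=2}^T\big(\langle\psi_+,w_{j-1}\rangle-\langle\psi_-,w_j\rangle\big)^2+\frac\lambda2\|w\|^2-\phi_1\langle\psi_-,w_1\rangle,$$

where $\phi_1>0$ is chosen below. The linear forms in the second sum have disjoint supports. The Hessian therefore has norm at most $M/2+22g+\lambda\le M$. The dimension is $d=T2^q$, as required.

**The good event.** By Chernoff bounds, the following two properties hold except with probability $K\cdot K^{-4}+qe^{-Kh/(8q)}\le1/K$.

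1. Each machine holds at most $t$ nonzero samples. This is automatic if $h=n$, and otherwise fails on a given machine with probability at most $2^{-6h}\le K^{-4}$.
2. Each nonzero value occurs at least $Kh/(2q)$ times in the whole dataset.

By the second property, $\mathcal L=\frac M{2N}\sum_i\Delta_{z_i}$ satisfies $\mathcal L\succeq gI$ on $\mathbf 1^\perp$. Also $\mathcal L\mathbf 1=0$.

**One cube per round.** We show by induction that every vector in $\mathcal W_r$ is supported on cubes $1,\dots,r$. For machine $k$, let $\mathcal C_k$ be the closure of $\mathcal C_-$ under the flips in its data. Flipping at most $t$ coordinates changes $\sum_ix_i$ by at most $2t$, so $\mathcal C_k\cap\mathcal C_+=\emptyset$.

Consider the vectors supported on cubes $1,\dots,r$ together with the subset $\mathcal C_k$ of cube $r+1$. This subspace contains $\mathcal W_r$ and $\nabla f_i(0)$. It is invariant under diagonal matrices and under the machine's projections $\Delta_z$. The vector defining each linear form in the second sum either lies in this subspace or is orthogonal to it. The subspace therefore contains $\mathcal W_{r+1,k}$, which completes the induction.

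In particular, the output vanishes on all cubes $j>\mathcal T+1$.

**The minimizer.** Write $w_N^*=(u_1,\dots,u_T)$ and $\nu=2\lambda$. Put $\phi_j=g(\langle\psi_+,u_{j-1}\rangle-\langle\psi_-,u_j\rangle)$ for $2\le j\le T$, and $\phi_{T+1}=0$. The optimality conditions are

$$(\mathcal L+\nu I)u_j=\phi_j\psi_--\phi_{j+1}\psi_+ . \tag{17}$$

Let $Y=(\mathcal L+\nu I)^{-1}$. It commutes with the map $x\mapsto-x$, so $a_1:=\langle\psi_+,Y\psi_+\rangle=\langle\psi_-,Y\psi_-\rangle$. Put $a_2=\langle\psi_+,Y\psi_-\rangle$, so that $a_2\le a_1$. Splitting off the constant part of $\psi_\pm$ shows that both numbers are within $10/g$ of $1/\nu$. Substituting (17) into the definition of $\phi_j$ gives

$$a_2(\phi_{j-1}+\phi_{j+1})=(2a_1+1/g)\phi_j,\qquad2\le j\le T.$$

Define $\omega>0$ by $2\cosh\omega=(2a_1+1/g)/a_2$. Then

$$2\cosh\omega-2=\frac{2(a_1-a_2)+1/g}{a_2}\asymp\frac\nu g,$$

so $\omega\asymp\omega_0$. The recurrence has the solution

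$$\phi_j=\phi_1\frac{\sinh\omega(T+1-j)}{\sinh\omega T}\le\phi_1e^{-\omega(j-1)}.$$

Take the inner product of (17) with $\mathbf 1$. Since $\omega\le C$ and $\omega T\ge1/C$,

$$\langle\mathbf 1,u_j\rangle=\frac{\phi_j-\phi_{j+1}}\nu=\frac{2\phi_1\sinh(\omega/2)\cosh\omega(T+\frac12-j)}{\nu\sinh\omega T}\asymp\frac{\phi_1e^{-\omega j}}{\sqrt{\lambda g}}.$$

By (17), the part of $u_j$ orthogonal to $\mathbf 1$ has norm at most $C\phi_1e^{-\omega j}/g$. Since $\lambda\le g$, we conclude that

$$\|u_j\|^2\asymp\frac{\phi_1^2e^{-2\omega j}}{\lambda g}.$$

Choose $\phi_1^2=\lambda g\omega_0B^2/C$. Summing over $j$ gives $\|w_N^*\|\le B$. By strong convexity, the suboptimality of the output is at least

$$\lambda\sum_{j>\mathcal T+1}\|u_j\|^2\ge\frac{\lambda B^2}{C}e^{-2\omega T}\ge\frac{\lambda B^2}{C}e^{-C\omega_0\mathcal T}.$$

This is (8).

**Assumption 3.** The same calculation with $\mathbb E\mathcal L$ in place of $\mathcal L$ and with $\nu=\lambda$ gives $\|w^*\|\le B$. Let $\hat p_z$ be the frequency of $z$ among the first $m$ samples. For $\|w\|\le B_0$,

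$$|L(w)-L_m(w)|\le\frac{MB_0^2}{4}\sum_{z=1}^q\Big|\hat p_z-\frac h{nq}\Big|.$$

When $n\ge h^3$, the sum has expectation at most $\sqrt{qh/(nm)}\le12/\sqrt m$. By McDiarmid's inequality, it exceeds its expectation by more than $\sqrt{2\ln(1/\delta)/m}$ with probability at most $\delta$. ∎

### A.5 Proof of Theorem 3

We first justify (9) for $\rho$-self-concordant losses. Lemma 4.1.2 of Nesterov (2004) gives $|f'''[u,u,y]|\le\rho\|y\|_{\nabla^2f}\|u\|^2_{\nabla^2f}$. Now use $\|y\|_{\nabla^2f}\le\sqrt M\|y\|$ and integrate along a segment.

The algorithm follows the regularization path, as in Marteau-Ferey et al. (2019). For $j=j_0,\dots,0$, where $j_0=\lceil\log_2\kappa\rceil$, put $\xi_j=2^j\lambda$ and $F_j=L_N+\frac{\xi_j}2\|\cdot\|^2$. Increasing the regularization does not increase the norm of the minimizer, so the minimizers $u_j$ satisfy $\|u_j\|\le B$. Assume Lemma 1 holds at $w_0=0$ for every shift $\xi_j$, with matrices $H_j,G_j,P_j$. Below, $C_*$ denotes constants depending only on $\alpha B$.

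Starting from $x=0$, we ensure that stage $j$ ends with

$$\|x-u_j\|_{G_j}^2\le(\xi_j+\mu)B^2. \tag{18}$$

We claim that stage $j$ begins with $\|x-u_j\|^2_{G_j}\le C_*(\xi_j+\mu)B^2$. For $j=j_0$ this holds because $\xi_{j_0}\ge M$. For $j<j_0$ it follows from (18) for $j+1$, the bound $\|u_{j+1}-u_j\|\le2B$, and

$$\|u_{j+1}-u_j\|^2_{\nabla^2L_N(0)}\le e^{\alpha B}\langle\xi_ju_j-\xi_{j+1}u_{j+1},\,u_{j+1}-u_j\rangle\le6e^{\alpha B}\xi_jB^2 .$$

Since $G_j\succeq(\xi_j+\mu)I$, the ball about $u_j$ through $x$ in the norm of $P_j^{-1}$ lies in $\{\|w\|\le C_*B\}$. On that set, (9) shows that $\nabla^2F_j$ is within a factor $C_*$ of $H_j$. Hence Lemma 2 applies with $\beta=C_*$ and $\sigma=\xi_j/(C_*(\xi_j+\mu))$.

At most $C_*$ calls to Algorithm 2 now give (18), at a cost of $C_*\sqrt{1+\mu/\xi_j}$ rounds. These costs sum to at most $C_*(1+\ln\kappa+\sqrt{\mu/\lambda})$. In the last stage $\sigma\varrho^2\le C_*\lambda B^2$, so $C_*\ln(2+\lambda B^2/\epsilon)$ further calls reach accuracy $\epsilon$. The theorem follows from (2). ∎

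### A.6 Proof of Proposition 1

Let $\tilde R=L_n+\frac\lambda2\|\cdot\|^2$ and $\zeta=(2V_n)^{1/3}$. Then $|R_N-\tilde R|\le\zeta^3$ everywhere. Machine 1 computes $w_0=\arg\min\tilde R$, which is $2\zeta^3$-suboptimal for $R_N$. Put $H=\nabla^2R_N(w_0)$ and $\tilde H=\nabla^2\tilde R(w_0)$.

Scale any nonzero $u$ so that $\max\{\|u\|_H,\|u\|_{\tilde H}\}=\zeta$. By (11),

$$R_N(w_0+u)+R_N(w_0-u)-2R_N(w_0)=\int_{-1}^1(1-|t|)\,\|u\|^2_{\nabla^2R_N(w_0+tu)}\,dt=\|u\|_H^2+O(\zeta^3).$$

The same holds for $\tilde R$ and $\tilde H$. The two left sides differ by at most $4\zeta^3$. Hence

$$(1-C\zeta)H\preceq\tilde H\preceq(1+C\zeta)H .$$

Now iterate $w_{k+1}=w_k-\tilde H^{-1}\nabla R_N(w_k)$, at one round per step. By (12), $\|w_0-w_N^*\|_H\le C\zeta^{3/2}$. By (11) and induction, each step multiplies $\|w_k-w_N^*\|_H$ by at most $C\zeta\le V_n^{1/4}$. Therefore

$$R_N(w_k)-R_N(w_N^*)\le\|w_k-w_N^*\|_H^2\le V_n^{k/2}.$$

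This is at most $V_N$ for $k=\lceil2\ln V_N/\ln V_n\rceil$. ∎
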